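# The Error Threshold of Policy Iteration for Continuous-time Linear Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurate the evaluation step of Kleinman's policy iteration must be to keep the controller near-optimal on every continuous-time linear quadratic regulation (LQR) problem of order $n$. The weights are positive definite, and errors are measured relative to the stage cost. The threshold is shown to be of order exactly $n^{-1/2}$. If the iteration starts in an explicit neighborhood of the optimal gain, errors of size $\delta\le 1/(50\sqrt n)$ ultimately raise the cost by a factor of at most $1+4\delta^2$, for every controllable plant. Conversely, worst-case time-varying errors of size $O(n^{-1/2})$ admit no bound that is uniform over plants. For any prescribed factor, we construct a stable single-input plant on which such errors move the iteration away from the optimal gain and raise the cost permanently by that factor, although every iterate is stabilizing.

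## I. INTRODUCTION

Kleinman's policy iteration [1] solves the continuous-time LQR problem by alternating policy evaluation and policy improvement. It underlies many algorithms in reinforcement learning and adaptive dynamic programming, where the evaluation is never exact. Pang, Bian and Jiang [2] treated the evaluation error as an input and proved that the iteration is locally input-to-state stable (ISS). Their error tolerance and ISS gain come from continuity arguments and depend on the plant.

Since the plant is unknown to a learning algorithm, one would like to remove this dependence. For discrete-time value iteration this is possible: errors that are a small fraction of the stage cost change the computed value by a comparable fraction, whatever the dynamics [9], [10]. The results for policy iteration that we know of are not of this kind. Local ISS in discrete time is proved in [3], [4]. Small-disturbance ISS is proved for the Newton flow in [5], and for the Gauss–Newton method under a step-size restriction in [6]. Explicit discrete-time tolerances are given in [7] and, locally, in the recent work [8], and they deteriorate polynomially with the size of the value matrix. It is also shown in [8] that, for a fixed plant, errors of size $\delta$ leave a worst-case cost gap of order exactly $\delta^2$. These results do not say whether some accuracy is sufficient for all plants at once.

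In this paper, we determine how far the local result of [2] can be made uniform. Firstly, we prove a local ISS estimate with an absolute gain and with tolerance $1/(50\sqrt n)$. Secondly, and this is the main result, we show by an example that the tolerance is optimal up to a constant factor. Beyond the threshold, the worst-case cost ratio over single-input plants of order at most $n$ is infinite, even for iterations started at the optimal gain. In particular, no fixed relative accuracy works in all dimensions.

Several ingredients are classical. Accumulation of errors in policy iteration is known for discounted Markov decision processes [11, Section 6.2]. Newton's method for spectral factorization, which is the frequency-domain form of the iteration, goes back to Wilson [12]; see also [13]. Widely separated poles are the usual test case for bounds by Hankel singular values [15]. Producing a drift from many small loops is a standard device in nonholonomic control [16].

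Section II formulates the problem. Section III gives the uniform estimate, and Section IV presents the example. Section V concludes. All proofs are collected in the Appendix.

**Notations.** $\mathbb S^n$ is the set of real symmetric matrices of order $n$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The imaginary unit is $\mathrm i$, a bar denotes conjugation, and $(\cdot)^H$ is the conjugate transpose. The vector of ones is $\mathbf 1$. For $V>0$, $\|e\|_V^2=e^HVe$.

## II. Problem Formulation and Preliminaries

Consider
$$\dot x=Ax+Bu,\qquad J=\int_0^\infty (x^TQx+u^TRu)\,dt,$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $(A,B)$ is controllable, $Q>0$ and $R>0$. A gain $K$ is stabilizing if $A-BK$ is Hurwitz. The control $u=-Kx$ then has cost $x(0)^TP_Kx(0)$. Let $P^*$ be the positive definite solution of
$$A^TP+PA-PBR^{-1}B^TP+Q=0,\tag{1}$$
and put $K^*=R^{-1}B^TP^*$. We study the inexact iteration of [2].

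**Procedure 1 (Inexact Policy Iteration).**

1. Take a stabilizing gain $\hat K_1$ and set $i=1$.
2. (Inexact evaluation) With $\tilde P_i=P_{\hat K_i}$ and an error $\Delta G_i\in\mathbb S^{n+m}$, form
$$\hat G_i=\begin{bmatrix}Q+A^T\tilde P_i+\tilde P_iA&\tilde P_iB\\ B^T\tilde P_i&R\end{bmatrix}+\Delta G_i.$$
3. (Update) Set $\hat K_{i+1}=\hat G_{i,22}^{-1}\hat G_{i,21}$, increase $i$, and return to Step 2.

In the coordinates $Q^{1/2}x$ and $R^{1/2}u$, the error becomes $W^{-1/2}\Delta G_iW^{-1/2}$, where $W=\operatorname{diag}(Q,R)$. We therefore take $Q=I_n$ and $R=I_m$, so that $\|\Delta G_i\|_2$ is the error relative to the stage cost.

Start Procedure 1 at $\hat K_1=K^*$ and define
$$\Gamma_n(\delta)=\sup\ \limsup_{i\to\infty}\frac{\operatorname{tr}\tilde P_i}{\operatorname{tr}P^*}.$$
The supremum is over all controllable plants of order at most $n$ and all errors with $\|\Delta G_i\|_2\le\delta$. It is taken to be infinite if some $\hat G_{i,22}$ can be singular or some $\hat K_i$ can fail to stabilize.

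**Problem 1.** How large is $\delta_n^*=\sup\{\delta:\Gamma_n(\delta)<\infty\}$?

Let $A_*=A-BK^*$ and $\Phi(s)=(sI-A_*)^{-1}B$. Equation (1) gives Kalman's identity
$$\Phi^H\Phi+(I-K^*\Phi)^H(I-K^*\Phi)=I\quad\text{on }\mathrm i\mathbb R.\tag{2}$$
For a stabilizing $K=K^*+Z$, the matrix $X=P_K-P^*$ satisfies
$$(A_*-BZ)^TX+X(A_*-BZ)+Z^TZ=0.\tag{3}$$
By Parseval's identity,
$$x^TXx=\big\|(I+Z\Phi)^{-1}Z(sI-A_*)^{-1}x\big\|_{H_2}^2.\tag{4}$$

## III. Plant-independent Robustness of Policy Iteration

For $Z\in\mathbb R^{m\times n}$, let $\|Z\|_\infty$ be the $H_\infty$ norm of $Z\Phi$, and let $\|Z\|_1$ be twice the sum of its Hankel singular values. The $H_\infty$ norm of a stable strictly proper system lies between its largest Hankel singular value and twice their sum [14]. Hence
$$\|Z\|_\infty\le\|Z\|_1\le2n\|Z\|_\infty.\tag{5}$$
We combine the two norms into
$$\|Z\|_\diamond=\inf\big\{\|Z_1\|_1+\sqrt{2n}\,\|Z_2\|_\infty:\ Z=Z_1+Z_2\big\},$$
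so that $\|Z\|_\infty\le\|Z\|_\diamond\le\sqrt{2n}\,\|Z\|_\infty$. In this norm, the exact iteration converges quadratically with absolute constants.

**Lemma 1.** If $r=\|K-K^*\|_\diamond<1/4$, then $K$ is stabilizing and
$$\|B^TP_K-K^*\|_\diamond\le\frac{2r^2}{1-4r}.$$

This leads to a uniform version of [2, Theorem 2].

**Theorem 1.** Suppose that $\|\hat K_1-K^*\|_\diamond\le1/12$ and $\|\Delta G_i\|_2\le\delta\le1/(50\sqrt n)$ for all $i$. Then, for all $i\ge1$:

(i) $\hat G_{i,22}$ is invertible and $\hat K_i$ is stabilizing;

(ii) $\tilde P_i-P^*\le3\cdot64^{1-i}(\tilde P_1-P^*)+4\delta^2P^*$.

**Remark 1.** The order $\delta^2$ cannot be improved, in agreement with [8]. For $A=0$ and $B=1$, the gain $K^*+\delta$ has relative excess cost $\delta^2/(2+2\delta)$.

## IV. Unbounded Suboptimality under Small Errors

The next theorem shows that the factor $\sqrt n$ in Theorem 1 is necessary.

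**Theorem 2.** There is an absolute constant $C_0$ with the following property. For every $\delta\in(0,1]$ and every $L>0$, there exist a controllable single-input plant of order $n\le C_0\delta^{-2}$, with $Q=I_n$ and $R=1$, and an eventually periodic sequence $\Delta G_i$, such that:

(i) $A$ is Hurwitz, and the zero gain has cost matrix at most $3P^*$;

(ii) $\|\Delta G_i\|_F\le\delta$, and the diagonal blocks of $\Delta G_i$ vanish;

(iii) Procedure 1 started at $\hat K_1=K^*$ generates only stabilizing gains, and
$$\operatorname{tr}\tilde P_i\ge L\operatorname{tr}P^*\quad\text{for all sufficiently large } i.$$

The bound on the order does not depend on $L$, so the two theorems answer Problem 1 up to a constant factor.

**Corollary 1.** For every $n\ge1$,
$$\frac1{50\sqrt n}\le\delta_n^*\le\sqrt{\frac{C_0}{n}}.$$

**Remark 2.** Theorem 2 is consistent with [2], because the plant depends on $L$. Its behavior cannot be seen from the equilibria of the iteration. If $K=B^TP_K+E$ with $\|E\|_2\le\delta$, then $P_K$ solves (1) with state weight $I+E^TE$, and so $P_K\le(1+\delta^2)P^*$.

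The example is built from widely separated time scales. The function $1+(K-K^*)\Phi$ is almost constant between consecutive scales, and policy iteration acts on these constants through an explicit map, which we now define.

A *profile* of length $p$ is a vector $f\in\mathbb C^p$ with nonzero entries whose ratios $\rho_j=f_j/f_{j-1}$ have positive real parts, where $f_0=1$. Put
$$S_j(f)=\sum_{l=1}^j\frac{\rho_l^{-1}-\rho_l}{2|f_{l-1}|^2\operatorname{Re}\rho_l},\qquad \mathcal T(f)_j=f_j\,(1+S_j(f)).$$
Taking real and imaginary parts gives
$$\operatorname{Re}S_j=\frac{|f_j|^{-2}-1}2,\qquad \operatorname{Im}(S_j-S_{j-1})=-\Theta(f_{j-1},f_j),\tag{6}$$
where
$$\Theta(y,z)=\frac{|y|^{-2}+|z|^{-2}}2\cdot\frac{\operatorname{Im}(z/y)}{\operatorname{Re}(z/y)}.$$
Appendix D shows that $\mathcal T$ is a limit of exact policy iteration steps. The profile $\mathbf 1$ corresponds to $K^*$, and a large last ratio $\rho_p$ corresponds to a large cost. The core of Theorem 2 is therefore the following lemma.

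**Lemma 2.** There are absolute constants $C_1$ and $\kappa_0$ such that the following holds for every integer $\kappa\ge\kappa_0$ and $\theta=32^{-\kappa}$. There exist $p\le10\theta^{-2}$ and a positive definite $V\in\mathbb S^p$ satisfying $\max_j|e_j|\le\|e\|_V$ on $\mathbb C^p$. For every $L'>0$, there is an eventually periodic sequence of profiles $f^0=\mathbf 1,f^1,f^2,\dots$ of length $p$ with
$$\|f^{t+1}-\mathcal T(f^t)\|_V\le C_1\theta\quad\text{for all }t,$$
and $|f_p^t/f_{p-1}^t|\ge L'$ for all sufficiently large $t$.

Intuitively, if $|f_{p-1}|=M$ is large, an exact step corrects $\rho_p$ by a relative amount of order $M^{-2}$, while an error $\delta$ changes it by $\delta/M$. The error prevails once $M\gg1/\delta$. By (6), a large entry is halved at each step unless $\operatorname{Im}S_j$ compensates. A loop of diameter $\delta$ in the profile contributes about $\delta^2$ to $\operatorname{Im}S_j$, so about $\delta^{-2}$ loops are used to keep $M$ large.

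**Remark 3.** The plants are very stiff, the errors are adversarial, and $C_0$ has not been optimized. The example limits what can be guaranteed and is not meant to describe typical behavior.

## V. Conclusion

For positive definite weights, the largest relative error under which Kleinman's iteration keeps a plant-independent cost guarantee near the optimum is of order $n^{-1/2}$. Below a constant multiple of this level, the relative excess cost is $O(\delta^2)$. Above a larger multiple, it is unbounded over stable single-input plants. The negative result also rules out uniform global guarantees, since it starts from $K^*$. The positive result is local, and we do not know whether its asymptotic bound holds from every stabilizing gain with a tolerance of the same order.

## Appendix

For $Z\in\mathbb R^{m\times n}$ and $x\in\mathbb R^n$, let $|Z|_x$ be the $L^2(\mathbb R_+)$ norm of $t\mapsto Ze^{A_*t}x$.

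### A. Proof of Lemma 1

Define the bilinear map
$$\mathcal B(Y,Z)=B^T\int_0^\infty e^{A_*^T\sigma}Y^TZe^{A_*\sigma}\,d\sigma.$$
Then
$$\mathcal B(Y,Z)e^{A_*t}x=\int_0^\infty(Ye^{A_*\sigma}B)^T\,Ze^{A_*(t+\sigma)}x\,d\sigma.$$
Thus the state-to-output map of $\mathcal B(Y,Z)$ is that of $Z$, followed by the adjoint of convolution with $Ye^{A_*t}B$. This adjoint has norm $\|Y\|_\infty$. A Hankel operator is the reachability map followed by the state-to-output map, so
$$|\mathcal B(Y,Z)|_x\le\|Y\|_\infty|Z|_x,\qquad\|\mathcal B(Y,Z)\|_1\le\|Y\|_\infty\|Z\|_1.\tag{7}$$
The Lyapunov equation of the integral defining $\mathcal B$ gives, on $\mathrm i\mathbb R$,
$$\mathcal B(Y,Z)\Phi+(\mathcal B(Z,Y)\Phi)^H=(Y\Phi)^HZ\Phi.\tag{8}$$
Together with (5) and (7), this yields $\|\mathcal B(Y,Z)\|_\infty\le2\|Y\|_1\|Z\|_\infty$.

Split $Y=Y_1+Y_2$, and put $y_1=\|Y_1\|_1$ and $y_2=\sqrt{2n}\|Y_2\|_\infty$. Do the same for $Z$. Then
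$$\begin{aligned}\|\mathcal B(Y,Z)\|_\diamond&\le\|\mathcal B(Y,Z_1)\|_1+\sqrt{2n}\|\mathcal B(Y_1,Z_2)\|_\infty+\|\mathcal B(Y_2,Z_2)\|_1\\&\le(y_1+y_2)z_1+2y_1z_2+y_2z_2.\end{aligned}$$
Hence $\|\mathcal B(Y,Z)\|_\diamond\le2\|Y\|_\diamond\|Z\|_\diamond$.

Now let $Z=K-K^*$. Since $\|Z\|_\infty<1$, $K$ is stabilizing by the small-gain theorem. By (3), $Z'=B^TP_K-K^*$ satisfies
$$Z'=\mathcal B(Z,Z)-\mathcal B(Z,Z')-\mathcal B(Z',Z).\tag{9}$$
Therefore $\|Z'\|_\diamond\le2r^2+4r\|Z'\|_\diamond$. ∎

### B. Proof of Theorem 1

Each $\hat G_{i,22}=I+\Delta G_{i,22}$ is invertible, with inverse of norm at most $50/49$. Put $Z_i=\hat K_i-K^*$ and $Z_i'=B^T\tilde P_i-K^*$. The update reads
$$Z_{i+1}=\hat G_{i,22}^{-1}(Z_i'+D_i),\qquad D_i=\Delta G_{i,21}-\Delta G_{i,22}K^*.$$
By (2), $\|D_i\|_\infty\le2\delta$. Since $P^*$ is the cost matrix of $K^*$, we also have $|D_i|_x\le\delta(x^TP^*x)^{1/2}$.

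If $\|Z_i\|_\diamond\le1/12$, Lemma 1 gives $\|Z_i'\|_\diamond\le1/48$. Then
$$\|Z_{i+1}\|_\diamond\le\frac{50}{49}\Big(\frac1{48}+\frac{2\sqrt2}{50}\Big)<\frac1{12},$$
and (i) follows by induction.

By (7) and (9), $|Z_i'|_x\le\frac5{44}|Z_i|_x$. Thus $|Z_{i+1}|_x\le\frac18|Z_i|_x+\frac{50}{49}\delta(x^TP^*x)^{1/2}$, which gives
$$|Z_i|_x\le8^{1-i}|Z_1|_x+\tfrac76\,\delta(x^TP^*x)^{1/2}.$$
Let $y_i=(x^T(\tilde P_i-P^*)x)^{1/2}$. By (4), $\frac{11}{12}y_i\le|Z_i|_x\le\frac{13}{12}y_i$. Hence
$$y_i\le\tfrac{13}{11}\,8^{1-i}y_1+\tfrac{14}{11}\,\delta(x^TP^*x)^{1/2}.$$
Squaring proves (ii). ∎

### C. Proof of Lemma 2

We first introduce some terminology and prove two auxiliary lemmas.

A *cycle* is a periodic sequence of profiles $f^t$, with a specified period, such that $f^0$ is real. Its *residuals* are $f^{t+1}-\mathcal T(f^t)$. Its *output* $F_t$ is the last entry of $f^t$. The cycle is *exact* if the last entry of every residual is zero. The empty cycle is exact and has output $1$.

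Given an exact cycle and a cycle $h^t$ of the same period, we may append the entries $F_th_j^t$ to $f^t$. We call this *extension by $h^t$*. At the $j$th new entry, $1+S$ equals $F_{t+1}/F_t+|F_t|^{-2}S_j(h^t)$. The old residuals are unchanged, and the new ones are
$$F_{t+1}(h_j^{t+1}-h_j^t)-h_j^tS_j(h^t)/\bar F_t.\tag{10}$$
In particular, extension by $\mathbf 1$ adds only zero residuals. In view of (6) and (10), we define the *defect* of a complex sequence $h_t$ and a real sequence $\tau_t$ by
$$d_t=F_{t+1}(h_{t+1}-h_t)-\frac{h_t}{\bar F_t}\Big(\frac{|h_t|^{-2}-1}2+\mathrm i\tau_t\Big).\tag{11}$$

Extensions will consist of $N$ blocks of four entries. To measure their residuals, split the $4N$ entries into four sequences according to their position in the block. Give each sequence $y$ the squared norm
$$2|y_1|^2+2N\sum_{j=1}^{N-1}|y_{j+1}-y_j|^2,\tag{12}$$
and add the four squares. By the Cauchy–Schwarz inequality, this norm dominates the maximum norm. If $y$ consists of samples of a function at spacing $1/N$, its norm is at most twice the $C^1$ norm of that function.

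In this subsection, $\|g\|=\sup|g|+\sup|g'|+\frac12\sup|g''|$ is the Banach algebra norm of $C^2[0,1]$.

**Lemma 3.** Consider an exact cycle of period $T$ with $M\le|F_t|\le3M$. Let $h_t,\tau_t\in C^2[0,1]$ be $T$-periodic in $t$, with $\tau_t$ real, $h_t(0)=1$, $\tau_t(0)=0$, $h_0$ real and $\tau_0\equiv0$. Suppose that, for some $c\ge1$, $\ell\ge1$ and $\nu>0$,
$$\|h_t\|+\|1/h_t\|\le c,\qquad\|\tau_t\|\le c\ell,\qquad\ell\|h_{t+1}-h_t\|+\|\tau_{t+1}-\tau_t\|\le c\nu.$$
Then, for every integer $N\ge N_0(c)$ and every $a\in[\ell/N,1]$, there is a cycle $h^t$ of length $4N$ with last entry $h_t(1)$ and with $\operatorname{Im}S_{4N}(h^t)=\tau_t(1)$. The new residuals of the extension by $h^t$ have norm at most
$$C(c)\Big(\max_t\|d_t\|+\frac{M\nu}{Na}+\frac aM+\frac{\ell}{NaM}\Big).\tag{13}$$
The cycle depends continuously on the values of $h_t$ and $\tau_t$ at the multiples of $1/N$. If $h_t\equiv1$ and $\tau_t\equiv0$, the extension can be deformed into the extension by $\mathbf 1$ through exact cycles that obey (13).

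*Proof.* For $v\in[0,1-1/N]$, write $g^+(v)=g(v+1/N)$, and put
$$\beta_t=\frac{2|h_t|^2\big(\tau_t^+-\tau_t+\Theta(h_t,h_t^+)\big)}{1-(1+a)^{-2}}.$$
For $v=0,1/N,\dots,1-1/N$ in turn, list the values at $v$ of
$$h_t(1+a),\qquad h_t(1+\mathrm i\beta_t),\qquad h_t,\qquad h_t^+.$$
For $N\ge N_0(c)$, all ratios have positive real parts. At $t=0$ all entries are real.

By (6), the four increments of $\operatorname{Im}S$ in a block are
$$0,\quad-\frac{\beta_t}{2|h_t|^2}\Big(\frac1{(1+a)^2}+\frac1{1+\beta_t^2}\Big),\quad\frac{\beta_t}{2|h_t|^2}\Big(\frac1{1+\beta_t^2}+1\Big),\quad-\Theta(h_t,h_t^+).$$
Their sum is $\tau_t^+-\tau_t$. So $\operatorname{Im}S=\tau_t^+$ at the end of each block, and the residual there is $d_t^+$.

The following estimates hold in $C^1[0,1-1/N]$, with constants depending only on $c$. They use $g^+-g=O(\|g\|/N)$. The function $\gamma_t=N(h_t^+/h_t-1)$ satisfies $\gamma_t=O(1)$ and $\gamma_{t+1}-\gamma_t=O(\nu/\ell)$. For $N\ge N_0(c)$, the same two bounds hold for
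$$N\Theta(h_t,h_t^+)=\frac{|h_t|^{-2}+|h_t^+|^{-2}}2\cdot\frac{\operatorname{Im}\gamma_t}{1+\operatorname{Re}\gamma_t/N}.$$
Since $1-(1+a)^{-2}\ge3a/4$, it follows that
$$\beta_t=O\Big(\frac\ell{Na}\Big)=O(1),\qquad\beta_{t+1}-\beta_t=O\Big(\frac\nu{Na}\Big).$$

The first three entries of a block have the form $h_t(1+\chi_t)$, with $\chi_t=a$, $\mathrm i\beta_t$ or $0$. At these entries,
$$S=\frac{|h_t|^{-2}-1}2+\mathrm i\tau_t+\sigma_t,\qquad\sigma_t=O\Big(a+\frac\ell{Na}\Big).$$
By (10), their residuals are samples of
$$(1+\chi_t)\big(d_t-h_t\sigma_t/\bar F_t\big)+F_{t+1}h_{t+1}(\chi_{t+1}-\chi_t).$$
This proves (13). Continuity is clear from the formulas.

Finally, if $h_t\equiv1$ and $\tau_t\equiv0$, then $\beta_t=0$ and the residuals are $O(a/M)$. Decreasing $a$ to $0$ gives the deformation. ∎

For an exact cycle of period $T$, define
$$\alpha_t=\frac1{F_{t+1}\bar F_t},\qquad\Sigma=\sum_{t=0}^{T-1}\alpha_t,\qquad\mu=\sum_{t=0}^{T-1}|\alpha_t|.$$
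Its *lengthening* consists of $62$ periods of the cycle followed by $2$ periods of its complex conjugate. Since $f^0$ is real and $\mathcal T$ commutes with conjugation, this is an exact cycle of period $64T$. Its residuals are the old ones and their conjugates.

**Lemma 4.** There are absolute constants $c_0,C>0$ with the following property. Suppose that an exact cycle of period $T$ satisfies, for some $\ell\ge1$,
$$M\le|F_t|\le3M,\qquad|\operatorname{Im}\Sigma|\ge\frac\mu{5\ell},\qquad\ell^2\mu\le c_0.\tag{14}$$
Then there are functions $\zeta_t,\tau_t\in C^2[0,1]$, $64T$-periodic in $t$ and with $\tau_t$ real, such that:

(i) $\zeta_0\equiv\tau_0\equiv0$ and $\zeta_t(1)=\tau_t(1)=0$;

(ii) $\|\zeta_t\|\le C\ell\mu$, $\|\tau_t\|\le C\ell$ and $\|\tau_{t+1}-\tau_t\|\le C\ell/T$;

(iii) for every $w\in(0,1]$, the sequences $H_t(w)=w^{-1/2}(1+\zeta_t(w))$ and $\tau_t(w)$ have zero defect with respect to the lengthened cycle.

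*Proof.* Exactness and (6) give $\operatorname{Re}(F_{t+1}/F_t)\ge1/2$. Since $|F_{t+1}/F_t|\le3$, we get $\operatorname{Re}\alpha_t\ge|\alpha_t|/6$, and so $\operatorname{Re}\Sigma\ge\mu/6$. By (14), for every $\xi\in\mathbb C$ the equation
$$\mathrm i(y\Sigma+y'\bar\Sigma)=\xi$$
has a unique real solution $(y,y')$. It is real-linear in $\xi$ and satisfies $|y|+|y'|=O(\ell|\xi|/\mu)$.

From now on, $\alpha_t$ refers to the lengthened cycle, and $0\le t\le64T$. Consider the tent functions
$$\phi_t=\max\{0,1-|t-T|/T\},\qquad\phi_t'=\phi_{t-62T}.$$
Since $\phi_t+\phi_{t+T}=1$ for $0\le t\le T$, we have $\sum_t\alpha_t\phi_t=\Sigma$ and $\sum_t\alpha_t\phi_t'=\bar\Sigma$.

By (11), condition (iii) is equivalent to
$$\zeta_{t+1}-\zeta_t=\alpha_t\Big(\frac{w-1}2+\mathrm i\tau_t+\psi_t\Big),\tag{15}$$
where
$$\psi_t=\mathrm i\tau_t\zeta_t-\frac{\zeta_t}2-\frac{w\bar\zeta_t}{2(1+\bar\zeta_t)}.\tag{16}$$
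We solve these equations by contraction. Given any $\psi$ with $\max_t\|\psi_t\|\le1$, take $\tau_t=y\phi_t+y'\phi_t'$, where $(y,y')$ corresponds to
$$\xi=-\sum_{t=0}^{64T-1}\alpha_t\Big(\frac{w-1}2+\psi_t\Big).$$
Define $\zeta$ by (15) and $\zeta_0=0$. Then $\zeta_{64T}=0$, $\tau_0=\tau_{64T}=0$, and (ii) holds. The maps $\psi\mapsto\tau$ and $\psi\mapsto\zeta$ have Lipschitz constants $O(\ell)$ and $O(\ell\mu)$.

For small $c_0$ we have $\|\zeta_t\|\le1/2$. The right side of (16) then has norm $O(\ell^2\mu)$, and its Lipschitz constant in $\psi$ is also $O(\ell^2\mu)$. After decreasing $c_0$, it is a contraction of the unit ball. Its fixed point gives (iii).

The iterates starting from $\psi=0$ all vanish at $w=1$. Hence so do the fixed point, $\tau$ and $\zeta$, which completes (i). ∎

*Proof of Lemma 2.* We build exact cycles $\mathcal C_0,\dots,\mathcal C_\kappa$, append a last stage, and then connect the result to $\mathbf 1$.

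*Step 1: the first cycle.* Let $r_0>1$ be a large absolute constant, fixed in Step 2. For $v\in[0,1]$, put
$$x_0=r_0^{\,v^2},\qquad x_1=\frac{x_0+x_0^{-1}}2,\qquad x_2=\frac{x_1+x_1^{-1}}2.$$
Define a $3$-periodic sequence by
$$h_0=x_0,\qquad h_1=x_1,\qquad h_2=x_2+\mathrm i\sqrt{2x_0x_2-1-x_2^2}.$$
The radicand equals $x_2^2-1+2x_2(x_0-x_2)$, which is positive for $v>0$. It is analytic in $v^2$ and equals $2v^2\log r_0+O(v^4)$ near $0$. Hence $h_2$ is smooth on $[0,1]$.

Direct substitution gives $2\operatorname{Re}(h_{t+1}\bar h_t)=|h_t|^2+1$ for all $t$. So $h_t$ and $\tau_t=\operatorname{Im}(h_{t+1}/h_t)$ have zero defect with respect to the empty cycle. Moreover, $h_t(0)=1$, $\tau_t(0)=0$ and $\tau_0\equiv0$.

Apply Lemma 3 with $M=\ell=\nu=1$, $N=\theta^{-2}$ and $a=\theta$. This gives an exact cycle $\mathcal C_0$ of period $3$ with residuals $O(\theta)$. Its output $F_t=h_t(1)$ does not depend on $\theta$. As $r_0\to\infty$,
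$$\frac{(F_0,F_1,F_2)}{r_0}\to\Big(1,\ \frac12,\ \frac{1+\mathrm i\sqrt7}4\Big),\qquad r_0^2(\alpha_0,\alpha_1,\alpha_2)\to\Big(2,\ 1-\mathrm i\sqrt7,\ \frac{1+\mathrm i\sqrt7}2\Big).$$
Thus $|\operatorname{Im}\Sigma|/\mu\to\sqrt7/(4+6\sqrt2)>1/5$. With $M_0=0.4r_0$, we have $1.2M_0\le|F_t|\le2.5M_0$ for large $r_0$.

*Step 2: enlarging the output.* We construct $\mathcal C_k$, for $k\le\kappa$, so that it satisfies (14) with
$$\ell=2^k,\qquad T=3\ell^6,\qquad M=M_0\ell^6.$$
The first condition in (14) implies
$$\mu\le T/M^2=3M_0^{-2}\ell^{-6},\tag{17}$$
and hence the third, provided that $M_0$ is large.

Given $\mathcal C_k$ with $k<\kappa$, apply Lemma 4 and lengthen the cycle. Then apply Lemma 3 to the functions $v\mapsto H_t(64^{-2v})$ and $v\mapsto\tau_t(64^{-2v})$, whose defect is zero. By Lemma 4(ii) and (17), its hypotheses hold with an absolute $c$ and with $\nu=\ell^{-4}$. Choose
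$$N=\theta^{-2}\ell^{-2},\qquad a=\theta\ell^5.\tag{18}$$
For $k\le\kappa$, these choices give $a\le1$, $N\ge2^{8\kappa}$ and $\ell/(Na)=\theta\ell^{-2}\le1$. They also give
$$\frac{M\nu}{Na}=\frac{M_0\theta}\ell,\qquad\frac aM=\frac\theta{M_0\ell}.$$
The extension $\mathcal C_{k+1}$ is therefore exact, and its new residuals are $O(2^{-k}\theta)$.

It remains to check the first two conditions in (14). The new output is the lengthened output multiplied by $64(1+\zeta_t)$, where $|\zeta_t|\le3CM_0^{-2}32^{-k}$. These bounds are summable in $k$. For large $M_0$, the products of the factors $|1+\zeta_t|$ over all stages therefore lie in $[5/6,6/5]$. With Step 1, this gives the first condition.

Each $\alpha_t$ of the lengthened cycle is multiplied by $64^{-2}(1+O(\ell\mu))$, with a constant independent of $M_0$. So the new value of $|\operatorname{Im}\Sigma|/\mu$ is at least
$$\frac{60}{64}\cdot\frac1{5\ell}-O(\ell\mu)\ge\frac1{10\ell}$$
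for large $M_0$, by (17). This is the second condition.

These requirements on $M_0$ involve neither $k$ nor $\kappa$. We now fix $r_0$, and then fix $\kappa_0$ so that $N\ge N_0(c)$ in every use of Lemma 3.

*Step 3: the last stage.* Apply Lemma 4 to $\mathcal C_\kappa$, with $\ell=2^\kappa$, and lengthen the cycle. For $w\in(0,1]$, put
$$\hat\tau_t=\tau_t(w)+\Theta(1,H_t(w)).$$
The second term is $O(\ell\mu)$ uniformly in $w$, and it vanishes at $t=0$.

Apply Lemma 3 to the functions $v\mapsto1$ and $v\mapsto v\hat\tau_t$, with $\nu=\ell^{-4}$ and the parameters (18). Their defect is $-\mathrm iv\hat\tau_t/\bar F_t$, of norm $O(\ell/M)=O(\theta)$. The new residuals are therefore $O(\theta)$, uniformly in $w$.

The profile $h^t$ supplied by Lemma 3 ends with the entry $1$ and has $\operatorname{Im}S=\hat\tau_t$ there. Append to it the single entry $H_t(w)$. By (6), $\operatorname{Im}S$ becomes $\tau_t(w)$. By Lemma 4(iii), the last residual of the extension is zero.

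Call the resulting cycle $\mathcal C(w)$. Its last ratio is $H_t(w)$, of modulus at least $w^{-1/2}/2$. Fix $w_0\in(0,1]$ for which this is at least $L'$. The length of the cycle is
$$p=4\theta^{-2}\Big(1+\sum_{k=0}^\kappa4^{-k}\Big)+1\le10\theta^{-2}.$$
Define $\|e\|_V^2$ by adding $|e_p|^2$ and the squared norms (12) of all stages. This norm is invariant under conjugation and dominates the maximum norm. Since $\sum_k4^{-k}<\infty$, every residual of $\mathcal C(w)$ has $V$-norm $O(\theta)$.

*Step 4: starting from $\mathbf 1$.* Pad all shorter exact cycles to length $p$ by extension with $\mathbf 1$.

In Steps 1 and 2, replace $v$ by $\lambda v$ in the functions passed to Lemma 3, where $0\le\lambda\le1$. The defect stays zero and the $C^2$ bounds do not increase. At $\lambda=0$ the functions are $1$ and $0$. In Step 3, the same trivial functions are reached by moving $w$ from $w_0$ to $1$, where $H_t(1)=1$.

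Together with the deformation in Lemma 3, this joins each stage to the cycle that it extends by a continuous path of cycles. Along each path the period is fixed and the residuals have $V$-norm $O(\theta)$. Lengthening does not change the initial profile of a cycle, so consecutive paths fit together.

Traverse these paths in order, starting from $\mathbf 1$ and using a fine finite partition of each. At every partition point, run one period of the corresponding cycle, and then pass to the initial profile of the next cycle. This changes only the last residual of the period, and the change is at most $\theta$ in $V$-norm if the partition is fine enough. On reaching $\mathcal C(w_0)$, repeat it forever. ∎

### D. Proof of Theorem 2

We first identify $\mathcal T$ as a limit of exact steps for a complex system. For $0<\varepsilon<1$, let
$$\omega_j=\varepsilon^j,\qquad\Lambda=\operatorname{diag}(\omega_1,\dots,\omega_p),\qquad b=\Lambda\mathbf 1,\qquad\Psi(s)=(sI+\Lambda)^{-1}b.$$
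Define $D$ by $(Dz)_j=z_j-z_{j+1}$, with $z_{p+1}=0$. For a profile $f$, define the row vector $Z_f$ through the partial fraction expansion
$$g(s):=\prod_{j=1}^p\frac{s+\rho_j\omega_j}{s+\omega_j}=1+Z_f\Psi(s).$$
The matrix $A_f=-\Lambda-bZ_f$ has eigenvalues $-\rho_j\omega_j$, so it is Hurwitz. Let $X_f$ solve
$$A_f^HX_f+X_fA_f+Z_f^HZ_f=0.\tag{19}$$

**Lemma 5.** For a fixed profile $f$, as $\varepsilon\to0$,
$$Z_f\to(f-\mathbf 1)^TD,\qquad b^TX_f\to(\mathcal T(f)-\mathbf 1)^TD.$$
Moreover, for every $z\in\mathbb C^p$,
$$\liminf_{\varepsilon\to0}\ \omega_p\,z^HX_fz\ge\frac{|\rho_p-1|^2}{2\operatorname{Re}\rho_p}\,|z_p|^2.\tag{20}$$

*Proof.* Put $s_j=\omega_j\sqrt\varepsilon$. The entry $\Psi_l(s_j)$ tends to $1$ for $l\le j$ and to $0$ for $l>j$. Consequently, if row vectors $Y$ satisfy $Y\Psi(s_j)\to y_j$ for all $j$, then $Y\to y^TD$. Since $g(s_j)\to f_j$, the first limit follows.

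Let $g_+=1+b^TX_f\Psi$. Multiply (19) by $\Psi^H$ and $\Psi$, and use $A_f\Psi=s\Psi-bg$. On $\mathrm i\mathbb R$, this gives Wilson's equation [12],
$$2\operatorname{Re}(\bar g\,g_+)=|g|^2+1.$$
Write $g^\sim(s)=\overline{g(-\bar s)}$. Then $\eta=g_+/g$ satisfies $\eta+\eta^\sim=1+1/(gg^\sim)$ and $\eta(\infty)=1$. Its poles lie among the points $-\rho_j\omega_j$ and are simple for small $\varepsilon$. Since $\eta^\sim$ is analytic at these points, comparison of residues gives
$$\eta(s)=1+\sum_{j=1}^p\frac{r_j\omega_j}{s+\rho_j\omega_j},\qquad r_j\to\frac{1-\rho_j^2}{2|f_{j-1}|^2\operatorname{Re}\rho_j}.$$
Indeed, in the residue of $1/(gg^\sim)$ at $-\rho_j\omega_j$, the factors with $l<j$ tend to $|\rho_l|^{-2}$ and those with $l>j$ tend to $1$. The factor with $l=j$ contributes $\omega_j(1-\rho_j^2)/(2\operatorname{Re}\rho_j)$.

Therefore $\eta(s_j)\to1+S_j(f)$ and $g_+(s_j)\to\mathcal T(f)_j$. This proves the second limit.

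Finally, Parseval's identity gives
$$\omega_p\,z^HX_fz=\frac1{2\pi}\int_{\mathbb R}\left|\frac{\omega_pZ_f(\mathrm i\omega_p\sigma I+\Lambda)^{-1}z}{g(\mathrm i\omega_p\sigma)}\right|^2d\sigma.$$
The integrand tends to $|\rho_p-1|^2|z_p|^2/|\mathrm i\sigma+\rho_p|^2$, and Fatou's lemma yields (20). ∎

*Proof of Theorem 2.* Take the least $\kappa\ge\kappa_0$ with $7C_1\theta\le\delta$, and apply Lemma 2 with $L'=2L+4$. Then $2p\le C_0\delta^{-2}$ for an absolute constant $C_0$. Only finitely many distinct profiles occur, so all limits below are uniform in $t$.

*Step 1: the plant.* Identify $\mathbb C^p$ with $\mathbb R^{2p}$. For $\Omega>0$ and a real scalar input $u$, put
$$A_*z=(-\Lambda+\mathrm i\Omega)z,\qquad Bu=\sqrt2\,bu.$$
This pair is controllable, because the eigenvalues $-\omega_j\pm\mathrm i\Omega$ are distinct and every $b_j$ is nonzero. Let $R=1$, and let $Q>0$ be the matrix of the form
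$$q(z)=\tfrac1{10}(Dz)^HV^{-1}(Dz).$$
We normalize $Q$ to the identity at the end. Since $\|\cdot\|_V$ dominates the maximum norm, duality gives
$$q(z)\le\tfrac1{10}\Big(\sum_j|(Dz)_j|\Big)^2.\tag{21}$$
For $s\in\mathrm i\mathbb R$, the points $\Psi_1(s),\dots,\Psi_p(s),0$ lie in this order on a semicircle of diameter $1$. Thus $q(\Psi(s))\le\pi^2/40$. The transfer functions from $u$ to $z$ and $\bar z$ are $\sqrt2\,\Psi(s\mp\mathrm i\Omega)$, so
$$\Phi^HQ\Phi=q(\Psi(s-\mathrm i\Omega))+q(\Psi(s+\mathrm i\Omega))\le\frac{\pi^2}{20}<\frac12.\tag{22}$$

We use the bounded real lemma [15]: if $A_*$ is Hurwitz and $\|Q^{1/2}\Phi\|_{H_\infty}<1$, then
$$A_*^TP+PA_*+PBB^TP+Q=0$$
has a solution $P\ge0$ with $A_*+BB^TP$ Hurwitz. Define $A=A_*+BB^TP$. Then $(A,B)$ is controllable and $P$ is the stabilizing solution of (1). Hence $P^*=P$ and $A-BK^*=A_*$.

Along the solution of $\dot x=A_*x+Bu$ with $u=B^TPx$ and $x(0)=z$, we have $\langle z,Pz\rangle=\int_0^\infty(q(x)-u^2)\,dt$. Splitting $x$ into its free and forced responses and using (22), we obtain
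$$\langle z,P^*z\rangle\le2\int_0^\infty q(e^{-\Lambda t}z)\,dt.\tag{23}$$
The right side does not depend on $\Omega$. After multiplication by $\omega_p$, it tends to $q((0,\dots,0,z_p))$ as $\varepsilon\to0$. By (21), this limit is at most $|z_p|^2$.

*Step 2: the gains.* For a profile $f$, define the real gain
$$K_fz=K^*z+\sqrt2\operatorname{Re}(Z_fz).$$
Let $\mathcal J$ denote multiplication by $\mathrm i$. Then $A-BK_f=\Omega\mathcal J+A_f+A_f'$, where $A_f$ commutes with $\mathcal J$ and $A_f'z=-b\,\overline{Z_fz}$ anticommutes with it.

Split $\mathbb S^{2p}$ into the matrices that commute with $\mathcal J$ and those that anticommute with it. The first subspace consists of the Hermitian forms on $\mathbb C^p$. In this splitting, the Lyapunov operator of $A-BK_f$ is
$$\begin{bmatrix}\mathcal L_f&*\\ *&\Omega\mathcal M+*\end{bmatrix}.$$
Here $\mathcal L_fX=A_f^HX+XA_f$ and $\mathcal MX=2X\mathcal J$ are invertible, and the starred blocks do not depend on $\Omega$. For fixed $\varepsilon$, the inverse therefore exists for large $\Omega$ and tends to $\operatorname{diag}(\mathcal L_f^{-1},0)$.

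Applying the inverse to $-I$ gives a positive definite matrix for large $\Omega$, so $K_f$ is stabilizing. The Hermitian part of the form $2(\operatorname{Re}Z_fz)^2$ is $|Z_fz|^2$. By (3) and (19),
$$P_{K_f}-P^*\to X_f\quad\text{as }\Omega\to\infty.\tag{24}$$

*Step 3: the errors.* Put $\hat K_i=K_{f^{i-1}}$, so that $\hat K_1=K^*$. Define
$$E_i=\hat K_{i+1}-B^TP_{\hat K_i},\qquad\Delta G_i=\begin{bmatrix}0&E_i^T\\E_i&0\end{bmatrix}.$$
These errors are eventually periodic, and Procedure 1 generates exactly the gains $\hat K_i$.

Let $e^i=f^i-\mathcal T(f^{i-1})$. Send first $\Omega\to\infty$ and then $\varepsilon\to0$. By (24) and Lemma 5,
$$E_iz\to\sqrt2\operatorname{Re}\big((e^i)^TDz\big).$$
By the Cauchy–Schwarz inequality, this limit has modulus at most $\sqrt{20}\,C_1\theta\,q(z)^{1/2}$. In the coordinates where $Q=I$, the limiting value of $\|\Delta G_i\|_F$ is thus at most $\sqrt{40}\,C_1\theta<\delta$. So (ii) holds if $\varepsilon$ is small and $\Omega$ is then large.

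*Step 4: the cost.* In the normalized coordinates, the trace of a quadratic form is the sum of its values on a $q$-orthonormal real basis $z^{(1)},\dots,z^{(2p)}$. This basis can be chosen independently of $\varepsilon$ and $\Omega$. Put $\varsigma=\sum_l|z_p^{(l)}|^2>0$.

For large $t$, the last ratio of $f^t$ satisfies
$$\frac{|\rho_p-1|^2}{2\operatorname{Re}\rho_p}\ge\frac{|\rho_p|}2-1\ge L+1.$$
Take the limits in the same order as before. By (20) and (24), the lower limit of $\omega_p\operatorname{tr}(\tilde P_i-P^*)$ is at least $(L+1)\varsigma$ for all large $i$. By (23), the upper limit of $\omega_p\operatorname{tr}P^*$ is at most $\varsigma$. This proves (iii).

Finally, $A$ is Hurwitz by construction. In the normalized coordinates, (2) and (22) give $|1-K^*\Phi|^2\ge1/2$ on $\mathrm i\mathbb R$. By (4) with $Z=-K^*$, the excess cost of the zero gain is at most $2|K^*|_x^2\le2x^TP^*x$. This proves (i). ∎

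### E. Proof of Corollary 1

Theorem 1 gives $\Gamma_n(\delta)\le1+4\delta^2$ for $\delta\le1/(50\sqrt n)$.

If $n\ge C_0$, apply Theorem 2 with $\delta=\sqrt{C_0/n}$ and let $L\to\infty$. This gives $\Gamma_n(\delta)=\infty$.

If $n<C_0$, it suffices to show that $\delta_n^*\le1$. For $A=0$ and $B=1$, the error with off-diagonal entries $-1$ and zero diagonal has spectral norm $1$. It maps $K^*=1$ to the gain $0$, which is not stabilizing. ∎

## References

[1] D. L. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, pp. 114–115, 1968.

[2] B. Pang, T. Bian, and Z.-P. Jiang, "Robust policy iteration for continuous-time linear quadratic regulation," arXiv:2005.09528, 2020.

[3] B. Pang and Z.-P. Jiang, "Robust reinforcement learning: A case study in linear quadratic regulation," arXiv:2008.11592, 2020.

[4] B. Song, C. Wu, and A. Iannelli, "Convergence and robustness of value and policy iteration for the linear quadratic regulator," arXiv:2411.04548, 2024.

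[5] L. Cui, Z.-P. Jiang, and E. D. Sontag, "Small-disturbance input-to-state stability of perturbed gradient flows: Applications to LQR problem," arXiv:2310.02930, 2023.

[6] L. Cui, Z.-P. Jiang, E. D. Sontag, and R. D. Braatz, "Perturbed gradient descent algorithms are small-disturbance input-to-state stable," arXiv:2507.02131, 2025.

[7] K. Krauth, S. Tu, and B. Recht, "Finite-time analysis of approximate policy iteration for the linear quadratic regulator," in *Proc. NeurIPS*, 2019.

[8] C. Rodríguez, V. Sosa, and J. Becerril, "Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule," arXiv:2612.16097, 2026.

[9] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, pp. 1249–1260, 2006.

[10] A. Heydari, "Theoretical and numerical analysis of approximate dynamic programming with approximation errors," arXiv:1412.6095, 2014.

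[11] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[12] G. Wilson, "Factorization of the covariance generating function of a pure moving average process," *SIAM J. Numer. Anal.*, vol. 6, pp. 1–7, 1969.

[13] B. D. O. Anderson, "Covariance factorization via Newton–Raphson iteration," *IEEE Trans. Inf. Theory*, vol. 24, pp. 183–187, 1978.

[14] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, pp. 1115–1193, 1984.

[15] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[16] R. W. Brockett, "Control theory and singular Riemannian geometry," in *New Directions in Applied Mathematics*. Springer, 1982, pp. 11–27.
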